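\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

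\title[Exact order one for the ergodic measure of SDEs with singular drift]
{Exact order one for the Zvonkin--Euler--Maruyama approximation of the ergodic
measure of SDEs with $L^p$ drift, $p>d$, $p\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Euler--Maruyama scheme; Singular drift; Zvonkin's transform; Invariant
measure; Wasserstein-1 distance; Entropy production; Fisher information}

\begin{abstract}
Let $\mu$ be the ergodic measure of the stochastic differential equation
\[
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t
\]
on $\R^d$, where $b_2$ is Lipschitz and dissipative, $\sigma$ is bounded and
uniformly elliptic, and $b_1$ and $\nabla\sigma$ have bounded $L^p$ norms on unit
balls for some $p>d$ with $p\ge2$. Jin, Wang, Xu and Zhang approximate $\mu$ by
running the Euler--Maruyama scheme, with step $\eta$, on the Zvonkin transform of
the equation. They obtain order almost $1/2$ in Wasserstein-1 distance when
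$\sigma$ is Lipschitz and $b_1$ is bounded and either integrable or H\"older.

We prove that, for every equation in the larger class above and all small $\eta$,
the Wasserstein-1 error of the same scheme lies between two positive multiples of
$\eta$. We identify the first-order term of the error for each Lipschitz test
function, and bound the total variation error by $C\eta^{1/2}$. One-dimensional
examples show that order one can fail when $1<p<2$, and that the exponent $1/2$
in total variation cannot be raised.

The proof rests on a bound, uniform in $\eta$, for the Fisher information of the
invariant density of the scheme. It is obtained by comparing the stationary chain
with its time reversal.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t
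\end{equation}
on $\R^d$, driven by a standard $d$-dimensional Brownian motion $W$. The field
$b_2$ is Lipschitz and dissipative, $b_1$ is singular, and $\sigma$ is bounded and
uniformly elliptic. Under Assumption \ref{assump} below there is a unique ergodic
measure $\mu$. Our aim is to find the exact order of the approximation of $\mu$
proposed by Jin, Wang, Xu and Zhang \cite{JWXZ}.

For smooth coefficients, the invariant measure of the Euler--Maruyama (EM) scheme
with step $\eta$ has a bias of order $\eta$; see Talay and Tubaro \cite{TT} and
Mattingly et al.\ \cite{MST}. For multiplicative noise and $\mathcal C^4$
coefficients, Pag\`es and Panloup \cite{PP} obtained order one, up to a logarithm,
in Wasserstein-1 distance with decreasing steps. The known rates for rough
coefficients are lower. Li, Wang and Xu \cite{LWX} proved order $\alpha/2$ for
$\alpha$-H\"older drift and additive noise, again with decreasing steps. On a
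finite horizon, weak order $\alpha/2$ for $\alpha$-H\"older coefficients goes back
to Mikulevi\v cius and Platen \cite{MP}; see also \cite{KM}. With additive noise,
suitable versions of the EM scheme have weak order $1/2$ for bounded drift
\cite{BJ}, almost $(1+\alpha)/2$ for $\alpha$-H\"older drift \cite{Ho}, and
$(1-d/p)/2$ for drift in $L^p$ \cite{JM}. See \cite{HLL} for recent progress on
kinetic equations.

The scheme of \cite{JWXZ} removes $b_1$ by a change of variables $\Phi$,
discretizes the resulting equation, and maps the outcome back by $\Phi^{-1}$. For
Lipschitz $\sigma$, the main theorem of \cite{JWXZ} bounds the Wasserstein-1 error
by $C\eta^{\gamma/2}$, for any $\gamma<1$, when $b_1\in L^\infty\cap L^1$, and by
$C\eta^{1/2}|\log\eta|$ when $b_1\in\mathcal C_b^\alpha$. The numbers of steps
given there for accuracy $\varepsilon$ are of order
$\varepsilon^{-2/\gamma}|\log\varepsilon|$ and
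$\varepsilon^{-8/3}|\log\varepsilon|$.

We assume only that $b_1$ and $\nabla\sigma$ have bounded $L^p$ norms on unit
balls, with $p>d$ and $p\ge2$. This includes both cases of \cite{JWXZ}, and allows
$b_1$ to be unbounded. Theorem \ref{thm:main} shows that for small $\eta$ the
Wasserstein-1 error of the same scheme is bounded above \emph{and below} by
multiples of $\eta$. In particular $O(\varepsilon^{-1}|\log\varepsilon|)$ steps
suffice. The theorem also gives the leading term of the error for each Lipschitz
test function, and order $1/2$ in total variation. Theorem \ref{thm:sharp} shows,
in dimension one, that neither the condition $p\ge2$ nor the total variation
exponent can be improved. As in \cite{JWXZ}, the map $\Phi$ is taken as given: we
do not count the cost of computing it, and we do not track how the constants
depend on $d$.

The transformed coefficients are in general only H\"older continuous of order
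$1-d/p$, which may be arbitrarily small. Order one comes from their Sobolev
regularity instead. As in \cite{MST,Gu,FSX,JWXZ}, we evaluate the solution $f$ of
a Poisson equation along the stationary chain. The usual first-order expansion
needs four derivatives of $f$, and here $f$ has three, in $L^p_{\rm loc}$. We move
the missing derivative onto the invariant density of the chain. The main point is
then to bound the Fisher information of this density uniformly in $\eta$. We
deduce the bound from the entropy production of the chain, that is, the relative
entropy between one stationary step and its reversal. For diffusions, Fisher
information bounds on invariant densities are due to Bogachev, Krylov and
R\"ockner \cite{BKR}. Mou et al.\ \cite{MFWB} used Fisher information to analyse
the EM scheme with additive noise and smooth drift, and Katsoulakis et al.\
\cite{KPR} studied the entropy production of numerical schemes as a measure of
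their irreversibility.

The change of variables originates with Zvonkin \cite{Zv}. The theory of strong
solutions for integrable drifts is due to Krylov and R\"ockner \cite{KR}, and Xia
et al.\ \cite{XXZZ} developed it in uniformly local spaces. The use of the
transform for ergodicity, on which \cite{JWXZ} builds, is due to Xie and Zhang
\cite{XZ}.

Section \ref{sec:main} contains the assumptions, the scheme and the two theorems.
Section \ref{sec:zv} treats the transform and ergodicity. In Section
\ref{sec:proof} we derive Theorem \ref{thm:main} from three propositions, which
are proved in Sections \ref{sec:poisson}--\ref{sec:error}. Theorem
\ref{thm:sharp} is proved in Section \ref{sec:sharp}.

\medskip
We end with notation. Write $\jb{x}=(1+|x|^2)^{1/2}$ and $V(x)=\jb{x}^2$. For
matrices, $A:B=\sum A_{ij}B_{ij}$, $|A|^2=A:A$, and $A^\top$ is the transpose.
The open ball with centre $z$ and radius $r$ is $B_r(z)$. For probability
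measures we put $\nu(h)=\int h\,\dif\nu$ and
\[
d_W(\nu_1,\nu_2)=\sup_{{\rm Lip}(h)\le1}|\nu_1(h)-\nu_2(h)|,\qquad
\|\nu_1-\nu_2\|_{\TV}=\sup_{|h|\le1}|\nu_1(h)-\nu_2(h)|.
\]
The Fisher information of a probability density $\rho$ is
$I(\rho)=4\int|\nabla\sqrt\rho|^2=\int|\nabla\rho|^2/\rho$.

Given $p\in(d,\infty)$, set $\gamma=1-d/p$. For integers $k,N\ge0$, let $\W^k_N$
be the space of $g\in W^{k,p}_{\rm loc}(\R^d)$ with
\[
\|g\|_{k,N}:=\sum_{j=0}^k\ \sup_{z\in\R^d}\jb{z}^{-N}\|\nabla^jg\|_{L^p(B_1(z))}<\infty .
\]
We always use continuous versions. By Morrey's inequality,
\begin{equation}\label{e:morrey}
|g(x)|\le C\|g\|_{1,N}\jb{x}^N,\qquad
|g(x)-g(y)|\le C\|\nabla g\|_{0,N}\jb{x}^N|x-y|^\gamma
\end{equation}
for $|x-y|\le1$. Cutting off and mollifying shows that
\begin{equation}\label{e:dense}
\text{every $g\in\W^k_N$ is a limit of $\mathcal C_c^\infty$ functions in the norm }
\|\cdot\|_{k,N+1}.
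\end{equation}

\section{Main results}\label{sec:main}

Our standing hypotheses are the following.

\begin{assumption}\label{assump}
There is $p\in(d,\infty)$ for which the two conditions below hold.

\noindent{\bf (A1)} $\|b_1\|_{0,0}<\infty$, and for some
$\theta_1,\theta_2,\theta_3>0$ and all $x,y\in\R^d$,
\[
x\cdot b_2(x)\le-\theta_1|x|^2+\theta_2,\qquad |b_2(x)-b_2(y)|\le\theta_3|x-y|.
\]

\noindent{\bf (A2)} $\sigma\in W^{1,p}_{\rm loc}(\R^d;\R^{d\times d})$,
$\|\nabla\sigma\|_{0,0}<\infty$, and
$\lambda_\sigma{\rm I}_d\le\sigma\sigma^\top\le\lambda_\sigma^{-1}{\rm I}_d$ for
some $\lambda_\sigma\in(0,1)$.
\end{assumption}

\begin{remark}
If $b_1$ is bounded and $\sigma$ is Lipschitz, as in \cite{JWXZ}, the two
integrability conditions hold for every $p$. The extra condition $p\ge2$ in
Theorem \ref{thm:main} is automatic for $d\ge2$. In that case one may take, for
instance, any measurable $b_1$ with $|b_1(x)|\le1+|x|^{-\beta}$, $0<\beta<1$.
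\end{remark}

Unless stated otherwise, positive constants $c,C$ depend only on $d$, $p$,
$\theta_1,\theta_2,\theta_3$, $|b_2(0)|$, $\lambda_\sigma$, upper bounds for
$\|b_1\|_{0,0}$ and $\|\nabla\sigma\|_{0,0}$, the parameter $\lambda$ below, and
the growth indices $N,m$ in use. They never depend on $\eta$.

\subsection{Zvonkin's transform}
Let $u:\R^d\to\R^d$ solve, componentwise,
\begin{equation}\label{e:u}
\lambda u-\tfrac12\sigma\sigma^\top:\nabla^2u-b_1\cdot\nabla u=b_1,
\end{equation}
and put $\Phi(x)=x+u(x)$. Section \ref{sec:zv} provides $\lambda_1$ such that, for
$\lambda\ge\lambda_1$, there is a unique solution $u\in\W^2_0$ and $\Phi$ is a
bi-Lipschitz $\mathcal C^1$-diffeomorphism. We fix such a $\lambda$. By
uniqueness, $\Phi$ is the map of \cite{JWXZ} in the cases considered there.

Both $\Phi$ and $\Phi^{-1}$ lie in $W^{2,p}_{\rm loc}$. By the It\^o--Krylov
formula (see \cite{XZ,XXZZ}), $X$ is a weak solution of \eqref{e:SDE} exactly when
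$Y=\Phi(X)$ is a weak solution of
\begin{equation}\label{e:Y}
\dif Y_t=\hb(Y_t)\,\dif t+\hs(Y_t)\,\dif W_t,
\end{equation}
where
\[
\hb=(\lambda u+\nabla\Phi\,b_2)\circ\Phi^{-1},\qquad
\hs=(\nabla\Phi\,\sigma)\circ\Phi^{-1}.
\]
With $\ha=\hs\hs^\top$, the generator of $Y$ is
$\hA=\hb\cdot\nabla+\frac12\ha:\nabla^2$.

\subsection{EM scheme and main results}
Let $(\xi_k)_{k\ge1}$ be independent standard Gaussian vectors, independent of
$Z_0$, and set
\begin{equation}\label{e:EM}
Z_{k+1}=Z_k+\eta\,\hb(Z_k)+\sqrt\eta\,\hs(Z_k)\xi_{k+1}.
\end{equation}
By Lemma \ref{lem:erg}, $Y$ has a unique invariant probability measure $\hmu$, and
there is $\eta_0\in(0,1]$ such that $(Z_k)$ has a unique one, $\hmu_\eta$, for
$0<\eta\le\eta_0$. Their images under $\Phi^{-1}$ are
\[
\mu=\hmu\circ\Phi,\qquad \mu_\eta=\hmu_\eta\circ\Phi .
\]
The first is the ergodic measure of \eqref{e:SDE}. The second is the approximation
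introduced in \cite{JWXZ}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assump} hold with $p\ge2$, and let $0<\eta\le\eta_0$.

(i) There is $c_*>0$, depending on $b_1,b_2,\sigma,\lambda$ but not on $\eta$,
such that
\[
c_*\,\eta\le d_W(\mu,\mu_\eta)\le C\eta .
\]
If $Z_0=z$, the law of $\Phi^{-1}(Z_k)$ satisfies
\begin{equation}\label{e:steps}
d_W\big(\mathcal L(\Phi^{-1}(Z_k)),\mu\big)\le C\big(\eta+\jb{z}^2e^{-ck\eta}\big).
\end{equation}
Hence accuracy $\varepsilon$ is reached with $\eta\asymp\varepsilon$ and
$k\asymp\varepsilon^{-1}|\log\varepsilon|$.

(ii) The measure $\hmu$ has a density $\rho_0$ with $I(\rho_0)\le C$, and
\[
\|\mu-\mu_\eta\|_{\TV}\le C\eta^{1/2}.
\]

(iii) Let $h$ be Lipschitz or, more generally, in $\W^1_N$ for some $N$. Let $f$
be the solution of $\hA f=h\circ\Phi^{-1}-\mu(h)$ given by Proposition
\ref{pro:poisson}. Then, as $\eta\to0$,
\[
\mu_\eta(h)-\mu(h)=\eta\,\mathcal K(f)+o(\eta),
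\]
where, with summation over repeated indices,
\begin{equation}\label{e:K}
\mathcal K(f)=\int_{\R^d}\Big\{\Big[\tfrac18\partial_l(\rho_0\ha_{ij}\ha_{kl})
-\tfrac12\rho_0\hb_i\ha_{jk}\Big]\partial_{ijk}f
-\tfrac12\rho_0\hb_i\hb_j\,\partial_{ij}f\Big\}\dif x .
\end{equation}
In particular, $2\mu_{\eta/2}(h)-\mu_\eta(h)=\mu(h)+o(\eta)$.
\end{theorem}

When $b_1=0$, $\Phi$ is the identity, and the theorem concerns the ordinary EM
scheme with a Sobolev diffusion coefficient. The only exponents $p>d$ that it
leaves out are $1<p<2$ in dimension one. There the conclusion is false.

\begin{theorem}\label{thm:sharp}
Let $d=1$, $\sigma=1$ and $b_2(x)=-x$.

(i) Let $1<p<2$, and let $\mathbb B$ be the closed unit ball of $L^p(-1,1)$, its
elements being extended by zero. Fix one $\lambda\ge\lambda_1$ for all
$b_1\in\mathbb B$. For all $b_1$ in a dense $G_\delta$ subset of $\mathbb B$,
\[
\limsup_{\eta\to0}\eta^{-1}d_W(\mu,\mu_\eta)=\infty .
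\]

(ii) Let $b_1$ be bounded and belong to no space $W^{s,1}(-1,1)$, $0<s<1$. Then for
every $\beta>1/2$,
\[
\limsup_{\eta\to0}\eta^{-\beta}\|\mu-\mu_\eta\|_{\TV}=\infty .
\]
\end{theorem}

An example for (ii) in $L^\infty\cap L^1$ is
$b_1(x)=1_{(-1,1)}(x)\sum_{j\ge1}j^{-2}\cos(2^j\pi x)$, whose Fourier coefficients
on $(-1,1)$ have no power decay.

\section{Regularity of Zvonkin's transform and ergodicity}\label{sec:zv}

This section uses Assumption \ref{assump} without the condition $p\ge2$.

\subsection{Regularity of Zvonkin's transform}
The next lemma is a uniformly local form of the resolvent estimate in \cite{XZ};
compare \cite{XXZZ}.

\begin{lemma}\label{lem:u}
There are $\lambda_0\ge1$ and $C$, independent of $\lambda$, with the following
property. For $\lambda\ge\lambda_0$ and $g\in\W^0_0$, the equation
$\lambda v-\frac12\sigma\sigma^\top:\nabla^2v-b_1\cdot\nabla v=g$ has a unique
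solution $v\in\W^2_0$, and
\[
\|\nabla^2v\|_{0,0}+\lambda^{\gamma/2}\big(\|v\|_\infty+\|\nabla v\|_\infty\big)
\le C\|g\|_{0,0}.
\]
\end{lemma}

\begin{proof}
Put $T=\lambda-\frac12\sigma\sigma^\top:\nabla^2$. The matrix $\sigma\sigma^\top$ is
bounded, uniformly elliptic and, by \eqref{e:morrey}, uniformly continuous. By the
classical $L^p$ theory \cite{Kr}, for large $\lambda$ the operator $T$ maps
$W^{2,p}(\R^d)$ onto $L^p(\R^d)$, and
\[
\lambda\|v\|_{L^p}+\lambda^{1/2}\|\nabla v\|_{L^p}+\|\nabla^2v\|_{L^p}\le C\|Tv\|_{L^p}.
\]
Let $v\in\W^2_0$ and let $\chi\in\mathcal C_c^\infty$ equal $1$ on $B_1(0)$. Apply
the estimate to $\chi(\cdot-z)v$ and take the supremum over $z$. This gives
\[
M(v):=\lambda\|v\|_{0,0}+\lambda^{1/2}\|\nabla v\|_{0,0}+\|\nabla^2v\|_{0,0}
\le C\|Tv\|_{0,0}+C\|v\|_{1,0},
\]
and for large $\lambda$ the last term is absorbed on the left. Solving
$Tv_n=g1_{B_n(0)}$ and passing to a local weak limit, we see that
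$T:\W^2_0\to\W^0_0$ is bijective.

Morrey's inequality on balls of radius $\lambda^{-1/2}$ yields
$\|v\|_\infty+\|\nabla v\|_\infty\le C\lambda^{-\gamma/2}M(v)$. Hence
$\|b_1\cdot\nabla v\|_{0,0}\le C\lambda^{-\gamma/2}M(v)$. For large $\lambda$, the
map $v\mapsto T^{-1}(g+b_1\cdot\nabla v)$ is therefore a $\frac12$-contraction for
the norm $M$, and its fixed point satisfies $M(v)\le C\|g\|_{0,0}$.
\end{proof}

Using this lemma, choose $\lambda_1\ge\lambda_0$ so that the solution of
\eqref{e:u} satisfies $\|\nabla u\|_\infty\le\min\{1/2,\theta_1/(2\theta_3)\}$
whenever $\lambda\ge\lambda_1$.

\begin{corollary}\label{cor:H}
For $\lambda\ge\lambda_1$, $\Phi$ is a $\mathcal C^1$-diffeomorphism, and $\Phi$ and
$\Phi^{-1}$ are $2$-Lipschitz. Moreover, with $\Lambda=4/\lambda_\sigma$,
\begin{equation}\label{e:H}
\begin{gathered}
\Lambda^{-1}{\rm I}_d\le\ha\le\Lambda{\rm I}_d,\qquad |\hb(y)|\le C\jb{y},\qquad
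y\cdot\hb(y)\le-c|y|^2+C,\\
\|\nabla\ha\|_{0,0}+\|\nabla\hb\|_{0,1}\le C .
\end{gathered}
\end{equation}
\end{corollary}

\begin{proof}
The claims on $\Phi$, the ellipticity and the growth bound follow from
$\|\nabla u\|_\infty\le1/2$ and $\|u\|_\infty\le C$. For $y=\Phi(x)$,
\[
y\cdot\hb(y)=(x+u)\cdot(\lambda u+b_2+\nabla u\,b_2)
\le-(\theta_1-\theta_3\|\nabla u\|_\infty)|x|^2+C\jb{x},
\]
which gives the dissipativity because $|y-x|\le C$. The product and chain rules
give, almost everywhere,
\[
|\nabla\ha(y)|\le C\big(|\nabla^2u(x)|+|\nabla\sigma(x)|\big),\qquad
|\nabla\hb(y)|\le C\big(1+\jb{x}|\nabla^2u(x)|\big).
\]
A change of variables and Lemma \ref{lem:u} finish the proof.
\end{proof}

\subsection{Ergodicity}
The coefficients $\ha,\hb$ are continuous, $\ha$ is uniformly elliptic and $\hb$
grows at most linearly. So \eqref{e:Y} is weakly well posed, and the law of $Y$ is
weakly continuous in the starting point \cite{SV}. Let $\widehat P_t$ be the
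semigroup of $Y$, and $\widehat Q$ the transition operator of \eqref{e:EM}. The
following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:erg}
There is $\eta_0\in(0,1]$ such that $Y$, and $(Z_k)$ for $0<\eta\le\eta_0$, have
unique invariant probability measures $\hmu$ and $\hmu_\eta$. For every integer
$m\ge1$,
\begin{equation}\label{e:mom}
\hmu(V^m)+\hmu_\eta(V^m)\le C,
\end{equation}
and for measurable $g$ with $|g|\le V^m$,
\[
|\widehat P_tg-\hmu(g)|\le CV^me^{-ct},\qquad
|\widehat Q^kg-\hmu_\eta(g)|\le CV^me^{-ck\eta}.
\]
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

From now on $0<\eta\le\eta_0$. All statements about $\hmu$ and $\hmu_\eta$ in
Sections \ref{sec:proof}--\ref{sec:error} and in the appendix use the coefficients
only through \eqref{e:H}.

\subsection{Poisson equation and the stationary chain}
We need three propositions, whose proofs are deferred to the next three sections.
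The first does not require $p\ge2$.

\begin{proposition}[Regularity of the Poisson equation]\label{pro:poisson}
For every $N$ there is $N'$ such that, for $h\in\W^1_N$, the function
$f=-\int_0^\infty(\widehat P_th-\hmu(h))\,\dif t$ is a classical solution of
\begin{equation}\label{e:poisson}
\hA f=h-\hmu(h)
\end{equation}
and satisfies $\|f\|_{3,N'}\le C\|h\|_{1,N}$.
\end{proposition}

\begin{proposition}[Fisher information]\label{pro:fisher}
Let $p\ge2$. Then $\hmu_\eta$ has a smooth positive density $\rho_\eta$, and
$I(\rho_\eta)\le C$.
\end{proposition}

\begin{proposition}[Stationary error]\label{pro:error}
Let $p\ge2$. For every $N$ and every $f\in\W^3_N$,
\[
|\hmu_\eta(\hA f)|\le C\eta\|f\|_{3,N}.
\]
\end{proposition}

Fisher information is used through the following embedding.

\begin{lemma}\label{lem:embed}
Let $p\ge2$, and let $\rho$ be a probability density that satisfies the moment
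bounds \eqref{e:mom} and $I(\rho)<\infty$. Then for $g\in\W^0_N$,
\[
\int g^2\rho\,\dif x\le C\|g\|_{0,N}^2\,(1+I(\rho))^{d/p}.
\]
\end{lemma}

\begin{proof}
Let $1/r=1/2-1/p$ and $B=B_1(z)$. The H\"older and Gagliardo--Nirenberg
inequalities give
\[
\int_Bg^2\rho\le\|g\|_{L^p(B)}^2\|\sqrt\rho\|_{L^r(B)}^2
\le C\|g\|_{0,N}^2\jb{z}^{2N}\|\sqrt\rho\|_{H^1(B)}^{2d/p}
\Big(\int_B\rho\Big)^{\gamma}.
\]
Here $\|\sqrt\rho\|_{H^1(B)}^2\le1+I(\rho)$, and $\int_B\rho\le C\jb{z}^{-2m}$ for
every $m$. Take $2m\gamma>2N+d$ and sum over $z\in d^{-1/2}\mathbb Z^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (i)}
Integrating \eqref{e:poisson} against $\hmu_\eta$ and using Propositions
\ref{pro:poisson} and \ref{pro:error}, we obtain
\begin{equation}\label{e:weak}
|\hmu_\eta(h)-\hmu(h)|\le C\eta\|h\|_{1,N},\qquad h\in\W^1_N .
\end{equation}
A $1$-Lipschitz function with $h(0)=0$ has $\|h\|_{1,1}\le C$, so
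$d_W(\hmu,\hmu_\eta)\le C\eta$. By Corollary \ref{cor:H},
\begin{equation}\label{e:equiv}
\tfrac12d_W(\hmu,\hmu_\eta)\le d_W(\mu,\mu_\eta)\le2d_W(\hmu,\hmu_\eta).
\end{equation}
This proves the upper bound. Combining it with Lemma \ref{lem:erg} for $m=1$ gives
\eqref{e:steps}.

For the lower bound, let $h_0=\hA V=2x\cdot\hb+\operatorname{tr}\ha$, which lies in
$\W^1_2$ by \eqref{e:H}. It\^o's formula and \eqref{e:mom} give $\hmu(h_0)=0$. Since
$\widehat QV=V+\eta h_0+\eta^2|\hb|^2$, invariance gives
\[
\hmu_\eta(h_0)=-\eta\,\hmu_\eta(|\hb|^2).
\]
In particular $\hmu_\eta(h_0)\le0$, and therefore
\[
d/\Lambda\le\hmu_\eta(\operatorname{tr}\ha)\le-2\hmu_\eta(x\cdot\hb)
\le C\hmu_\eta(|\hb|^2)^{1/2}.
\]
Thus $|\hmu_\eta(h_0)-\hmu(h_0)|\ge c_0\eta$ with $c_0>0$ independent of $\eta$.

The function $h_0$ need not be Lipschitz. However, by \eqref{e:dense} and
\eqref{e:weak} with $N=3$, there is $h_1\in\mathcal C_c^\infty$, independent of
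$\eta$, such that $|(\hmu_\eta-\hmu)(h_0-h_1)|\le c_0\eta/2$. Then
\[
{\rm Lip}(h_1)\,d_W(\hmu,\hmu_\eta)\ge|\hmu_\eta(h_1)-\hmu(h_1)|\ge c_0\eta/2,
\]
and \eqref{e:equiv} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main} (ii)}
The functions $\sqrt{\rho_\eta}$ are bounded in $H^1(\R^d)$ by Proposition
\ref{pro:fisher}. By \eqref{e:mom} and Rellich's theorem they are relatively
compact in $L^2(\R^d)$. As $\hmu_\eta\to\hmu$ by part (i), $\hmu$ has a density
$\rho_0$, and $I(\rho_0)\le C$ by weak lower semicontinuity.

Let $\phi$ be the density of $\mathcal N(0,\eta{\rm I}_d)$. For
$\rho\in\{\rho_0,\rho_\eta\}$,
\[
\|\rho-\rho*\phi\|_{L^1}\le C\sqrt\eta\,\|\nabla\rho\|_{L^1}
\le C\sqrt{\eta I(\rho)}\le C\sqrt\eta .
\]
If $|g|\le1$, then ${\rm Lip}(g*\phi)\le C\eta^{-1/2}$. Hence
\[
\|(\rho_\eta-\rho_0)*\phi\|_{L^1}\le C\eta^{-1/2}d_W(\hmu,\hmu_\eta)\le C\sqrt\eta .
\]
Adding these bounds gives $\|\hmu-\hmu_\eta\|_{\TV}\le C\sqrt\eta$, and total
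variation is unchanged by the bijection $\Phi$. \qed

\subsection{Proof of Theorem \ref{thm:main} (iii)}
We claim that for every $N$ and $f\in\W^3_N$,
\begin{equation}\label{e:limit}
\lim_{\eta\to0}\eta^{-1}\hmu_\eta(\hA f)=\mathcal K(f).
\end{equation}
First take $f\in\mathcal C_c^\infty$. One step of the scheme from $x$ is given by
the semigroup of $\hA$ with coefficients frozen at $x$. Expanding this semigroup
in time, we get
\[
\big|\widehat Qf-f-\eta\hA f-\eta^2\mathcal Bf\big|(x)\le C_f\,\eta^3\jb{x}^3,
\]
where
\[
\mathcal Bf=\tfrac12\hb_i\hb_j\partial_{ij}f+\tfrac12\hb_i\ha_{jk}\partial_{ijk}f
+\tfrac18\ha_{ij}\ha_{kl}\partial_{ijkl}f
\]
is bounded and continuous. Integration against $\hmu_\eta$ shows that
$\eta^{-1}\hmu_\eta(\hA f)\to-\hmu(\mathcal Bf)$. One integration by parts turns
this limit into $\mathcal K(f)$.

The square bracket in \eqref{e:K} is bounded by
$C(|\nabla\rho_0|+\rho_0|\nabla\ha|+\rho_0\jb{x})$. The Cauchy--Schwarz inequality
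and Lemma \ref{lem:embed} therefore give $|\mathcal K(f)|\le C\|f\|_{3,N+1}$. By
Proposition \ref{pro:error}, the functionals $\eta^{-1}\hmu_\eta(\hA\,\cdot)$ obey
the same bound, uniformly in $\eta$. So \eqref{e:limit} extends to $\W^3_N$ by
\eqref{e:dense}.

Finally, $h\circ\Phi^{-1}\in\W^1_N$ when $h\in\W^1_N$, and
$\mu_\eta(h)-\mu(h)=\hmu_\eta(\hA f)$ for the function $f$ in the statement. \qed

\section{Proof of Proposition \ref{pro:poisson}}\label{sec:poisson}

Assume $\|h\|_{1,N}=1$, put $\bar h=h-\hmu(h)$, and choose an integer $m\ge1$ with
$2m\ge N$.

\emph{Step 1: $f$ is a classical solution.} By \eqref{e:morrey} and Lemma
\ref{lem:erg}, the integral defining $f$ converges locally uniformly, and
$|f|\le CV^m$. Each $\widehat P_t\bar h$ is continuous, by weak continuity in the
starting point and the moment bounds. Hence $f$ is continuous. Since
$\widehat P_tf-f=\int_0^t\widehat P_s\bar h\,\dif s$, the process
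$f(Y_t)-\int_0^t\bar h(Y_s)\,\dif s$ is a martingale.

The functions $\ha,\hb,\bar h$ are locally $\gamma$-H\"older. So on any ball $B$
there is $w\in\mathcal C(\overline B)\cap\mathcal C^{2,\gamma}(B)$ with $\hA w=\bar h$
in $B$ and $w=f$ on $\partial B$ \cite[Theorem 6.13]{GT}. It\^o's formula for $w$,
and optional stopping at the exit time from $B$, show that $w=f$ in $B$. Thus
$f\in\mathcal C^{2,\gamma}_{\rm loc}$ and \eqref{e:poisson} holds.

\emph{Step 2: two derivatives.} We use balls that shrink at infinity, as in
\cite{Gu,JWXZ}. Fix $z$ and put $r=1/(2\jb{z})$. On $B_1(0)$, the function
$f(z+r\,\cdot)$ solves an equation with coefficients $\frac12\ha(z+r\,\cdot)$ and
$r\hb(z+r\,\cdot)$, and right side $r^2\bar h(z+r\,\cdot)$. By \eqref{e:morrey} and
\eqref{e:H}, the $\mathcal C^\gamma$ norms of the coefficients are bounded uniformly
in $z$, and that of the right side is at most $C\jb{z}^{2m}$. The interior
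Schauder estimate \cite[Theorem 6.2]{GT} gives
\begin{equation}\label{e:two}
|\nabla f(z)|+|\nabla^2f(z)|\le C\jb{z}^{2m+2}.
\end{equation}

\emph{Step 3: the third derivative.} Write \eqref{e:poisson} as
$\ha:\nabla^2f=g$, with $g=2(\bar h-\hb\cdot\nabla f)$. By \eqref{e:H} and
\eqref{e:two}, $\|\nabla g\|_{0,2m+3}\le C$. For a unit vector $e$ and $0<t<1$, let
$D_tf=(f(\cdot+te)-f)/t$. Then
\[
\ha(\cdot+te):\nabla^2D_tf=D_tg-(D_t\ha):\nabla^2f .
\]
Both $D_tf$ and the right side have $L^p(B_2(z))$ norm at most $C\jb{z}^{2m+3}$.
The constant in the interior $L^p$ estimate \cite[Theorem 9.11]{GT} depends only
on $d,p,\Lambda$ and the modulus of continuity of $\ha$. Consequently
\[
\|\nabla^2D_tf\|_{L^p(B_1(z))}\le C\jb{z}^{2m+3},
\]
uniformly in $t$. Letting $t\to0$ proves the proposition with $N'=2m+3$. \qed

\section{Proof of Proposition \ref{pro:fisher}}\label{sec:fisher}

We begin with a weighted version of a familiar pointwise inequality for Sobolev
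functions; compare \cite{Haj}.

\begin{lemma}\label{lem:sharp}
For $g\in\W^1_N$, define
\[
g^\sharp(x)=\sup_{z\ne0}\frac{|g(x+z)-g(x)|}{|z|\jb{z}^N}.
\]
Then $\|g^\sharp\|_{0,N}\le C\|\nabla g\|_{0,N}$.
\end{lemma}

\begin{proof}
For $|z|>1$, split the segment $[x,x+z]$ into at most $2|z|$ pieces of length at
most one. By \eqref{e:morrey}, the ratio is then at most
$C\|\nabla g\|_{0,N}\jb{x}^N$. For $|z|\le1$, fix $s\in(d,p)$. If $x\in B_1(x_0)$,
Morrey's inequality gives
\[
\frac{|g(x+z)-g(x)|}{|z|}\le C\Big(|z|^{-d}\int_{B_{2|z|}(x)}|\nabla g|^s\Big)^{1/s}
\le C\big[\mathcal M(|\nabla g|^s1_{B_3(x_0)})(x)\big]^{1/s},
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. The lemma follows
because $\mathcal M$ is bounded on $L^{p/s}$.
\end{proof}

In this section and the next, $Z_0$ has law $\hmu_\eta$. Then so does $Z_1$, and
\begin{equation}\label{e:delta}
\delta:=Z_1-Z_0\quad\text{satisfies}\quad|\delta|\le C\sqrt\eta\,\jb{Z_0}\jb{\xi_1}.
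\end{equation}

\begin{proof}[Proof of Proposition \ref{pro:fisher}]
Let $q(x,\cdot)$ be the density of $\mathcal N(x+\eta\hb(x),\eta\ha(x))$. By
invariance, $\hmu_\eta$ has the density $\rho(y)=\int q(x,y)\,\hmu_\eta(\dif x)$,
which is smooth, positive and bounded. Differentiating under the integral gives
\begin{equation}\label{e:score}
\eta\nabla\log\rho(Z_1)=\E\big[\ha(Z_0)^{-1}\big(\eta\hb(Z_0)-\delta\big)\,\big|\,Z_1\big].
\end{equation}
Jensen's inequality yields $I(\rho)\le C/\eta$, so $I(\rho)$ is finite. Set
\[
D=\E\big[|\ha(Z_1)-\ha(Z_0)|^2(1+|\delta|^2/\eta)^2\big].
\]

\emph{Step 1: entropy production.} The pairs $(Z_0,Z_1)$ and $(Z_1,Z_0)$ have
densities $F(x,y)=\rho(x)q(x,y)$ and $F^*(x,y)=F(y,x)$. Define
\[
\mathcal E=\iint F\log\frac F{F^*},\qquad S(x,y)=\log\frac{q(x,y)}{q(y,x)}.
\]
With $z=y-x$,
\begin{align*}
S(x,y)=\frac12\log\frac{\det\ha(y)}{\det\ha(x)}
&+\frac1{2\eta}(z+\eta\hb(y))^\top\ha(y)^{-1}(z+\eta\hb(y))\\
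&-\frac1{2\eta}(z-\eta\hb(x))^\top\ha(x)^{-1}(z-\eta\hb(x)).
\end{align*}
Hence
\[
|S(x,y)|\le C|\ha(y)-\ha(x)|\Big(1+\frac{|z|^2}\eta\Big)
+C|z|(\jb{x}+\jb{y})+C\eta(\jb{x}^2+\jb{y}^2),
\]
and \eqref{e:mom} and \eqref{e:delta} give $\iint S^2F\le C(D+\eta)$.

The variable $\log\rho(Z_0)$ is integrable, because $\rho$ is bounded and
$\rho\log(1/\rho)\le|x|\rho+e^{-|x|}$. It has the same mean as $\log\rho(Z_1)$, so
$\rho$ drops out of the logarithm in $\mathcal E$. Since $S$ is antisymmetric,
\begin{align*}
\mathcal E=\iint SF
&=\frac12\iint S\,(\sqrt F+\sqrt{F^*})(\sqrt F-\sqrt{F^*})\\
&\le\Big(\iint S^2F\Big)^{1/2}\Big(\iint(\sqrt F-\sqrt{F^*})^2\Big)^{1/2}.
\end{align*}
The inequality $\log t\le2(\sqrt t-1)$, with $t=F^*/F$, shows that
$\iint(\sqrt F-\sqrt{F^*})^2\le\mathcal E$. We conclude that
\begin{equation}\label{e:EP}
\mathcal E\le\iint S^2F\le C(D+\eta).
\end{equation}

\emph{Step 2: from entropy production to Fisher information.} Given $Z_1=y$, the
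variable $Z_0$ has density $F(\cdot,y)/\rho(y)$. Let $\mathcal E(y)$ be the relative
entropy of this density with respect to the Gaussian density $q(y,\cdot)$. Then
$\mathcal E=\int\mathcal E(y)\rho(y)\,\dif y$. Put
\[
\zeta(y)=\E[Z_0\,|\,Z_1=y]-y-\eta\hb(y).
\]
The entropy inequality $\nu(g)\le{\rm Ent}(\nu|\pi)+\log\pi(e^g)$, applied to
$g(x)=\ell\cdot(x-y-\eta\hb(y))$, gives
$\ell\cdot\zeta(y)\le\mathcal E(y)+\eta\Lambda|\ell|^2/2$ for all $\ell\in\R^d$.
Optimizing in $\ell$, we get
\[
|\zeta(y)|^2\le2\Lambda\eta\,\mathcal E(y).
\]
Now rewrite \eqref{e:score} as
\begin{align*}
\eta\nabla\log\rho(Z_1)={}&\ha(Z_1)^{-1}\big(\zeta(Z_1)+\eta\hb(Z_1)\big)\\
&+\E\big[\big(\ha(Z_1)^{-1}-\ha(Z_0)^{-1}\big)\delta
+\eta\,\ha(Z_0)^{-1}\hb(Z_0)\,\big|\,Z_1\big].
\end{align*}
Taking second moments yields $\eta^2I(\rho)\le C(\eta\mathcal E+\eta D+\eta^2)$. With
\eqref{e:EP}, this becomes
\begin{equation}\label{e:ID}
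I(\rho)\le C(1+D/\eta).
\end{equation}

\emph{Step 3: closing the estimate.} Apply Lemma \ref{lem:sharp} to $\ha$ with
$N=0$. Then $|\ha(Z_1)-\ha(Z_0)|\le|\delta|\,\ha^\sharp(Z_0)$, and \eqref{e:delta}
and Lemma \ref{lem:embed} give
\[
D\le C\eta\int\big(\jb{x}^3\ha^\sharp(x)\big)^2\rho(x)\,\dif x
\le C\eta\,(1+I(\rho))^{d/p}.
\]
By \eqref{e:ID}, $1+I(\rho)\le C(1+I(\rho))^{d/p}$. Since $I(\rho)<\infty$ and
$d/p<1$, it follows that $I(\rho)\le C$.
\end{proof}

\section{Proof of Proposition \ref{pro:error}}\label{sec:error}

Write $\rho=\rho_\eta$. Proposition \ref{pro:fisher} and Lemma \ref{lem:embed}
show that, for every growth index $N$,
\begin{equation}\label{e:L2}
\|g\|_{L^1(\rho)}\le\|g\|_{L^2(\rho)}\le C\|g\|_{0,N}.
\end{equation}
Assume $\|f\|_{3,N}=1$ and put $G=\nabla^2f$. By \eqref{e:morrey}, $f$ is of class
$\mathcal C^2$, and $|f|+|\nabla f|+|G|\le C\jb{x}^N$. By Lemma \ref{lem:sharp},
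$\|G^\sharp\|_{0,N}\le C$.

Let $w=\sqrt\eta\,\hs(Z_0)\xi_1$, so that $\delta=\eta\hb(Z_0)+w$. Stationarity and
Taylor's formula give
\begin{equation}\label{e:taylor}
0=\eta\,\hmu_\eta(\hA f)+\frac{\eta^2}2\hmu_\eta(\hb\hb^\top:G)
+\int_0^1(1-t)(R_1+R_2+R_3)\,\dif t,
\end{equation}
where
\begin{align*}
R_1&=\E\big[(\delta\delta^\top-ww^\top):(G(Z_0+t\delta)-G(Z_0))\big],\\
R_2&=\E\big[ww^\top:(G(Z_0+t\delta)-G(Z_0+tw))\big],\\
R_3&=\E\big[ww^\top:(G(Z_0+tw)-G(Z_0))\big].
\end{align*}
The second term in \eqref{e:taylor} is at most $C\eta^2$ in absolute value, by
\eqref{e:mom}. It remains to prove $|R_i|\le C\eta^2$, uniformly in $t\in[0,1]$.

Put $\tau=t\sqrt\eta$. The pair $(Z_0,w/\sqrt\eta)$ has density
$\psi(x,v)=\rho(x)\varphi(x,v)$, where $\varphi(x,\cdot)$ is the density of
$\mathcal N(0,\ha(x))$. The function $\psi$ is even in $v$, and
\begin{equation}\label{e:psi}
\psi\le Ce^{-c|v|^2}\rho,\qquad
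|\nabla_x\psi|\le Ce^{-c|v|^2}\big(|\nabla\rho|+\rho|\nabla\ha|\big).
\end{equation}

\emph{The term $R_1$.} We have
$|\delta\delta^\top-ww^\top|\le C\eta^{3/2}\jb{Z_0}^2\jb{\xi_1}$, and the increment
of $G$ is at most $|\delta|\jb{\delta}^NG^\sharp(Z_0)$. By \eqref{e:delta} and
\eqref{e:L2},
\[
|R_1|\le C\eta^2\int\jb{x}^{N+3}G^\sharp\rho\,\dif x\le C\eta^2 .
\]

\emph{The term $R_2$.} The two arguments of $G$ differ by $t\eta\hb(Z_0)$, so the
increment is at most $C\eta\jb{Z_0}^{N+1}G^\sharp(Z_0+tw)$. Hence
\[
|R_2|\le C\eta^2\int|v|^2e^{-c|v|^2}
\int\jb{x}^{N+1}G^\sharp(x+\tau v)\rho(x)\,\dif x\,\dif v\le C\eta^2,
\]
by \eqref{e:L2} and the bound $\|G^\sharp(\cdot+\tau v)\|_{0,N}\le C\jb{v}^N$.

\emph{The term $R_3$.} Taking absolute values would give only $\eta^{3/2}$, so we
first symmetrize. Let $\Theta(x,v)=vv^\top:(G(x+\tau v)-G(x))$. Then
$R_3=\eta\iint\psi\,\Theta$, and the integral converges absolutely. The map
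$(x,v)\mapsto(x+\tau v,-v)$ preserves Lebesgue measure and changes the sign of
$\Theta$. As $\psi$ is even in $v$,
\begin{align*}
R_3&=-\frac\eta2\iint\big[\psi(x+\tau v,v)-\psi(x,v)\big]\Theta(x,v)\,\dif x\,\dif v\\
&=-\frac{\eta\tau}2\iint\int_0^1v\cdot\nabla_x\psi(x+s\tau v,v)\,\Theta(x,v)
\,\dif s\,\dif x\,\dif v .
\end{align*}
Comparing both $G(x)$ and $G(x+\tau v)$ with $G(x+s\tau v)$, we find
\[
|\Theta(x,v)|\le\tau\jb{v}^{N+3}G^\sharp(x+s\tau v),\qquad 0\le s\le1 .
\]
Insert this bound, translate $x$ by $s\tau v$, and use \eqref{e:psi}. The result is
\begin{align*}
|R_3|&\le C\eta^2\int\big(|\nabla\rho|+\rho|\nabla\ha|\big)G^\sharp\,\dif x\\
&\le C\eta^2\big(I(\rho)^{1/2}+\|\nabla\ha\|_{L^2(\rho)}\big)\|G^\sharp\|_{L^2(\rho)}
\le C\eta^2,
\end{align*}
by Proposition \ref{pro:fisher} and \eqref{e:L2}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

Here $d=1$, $\sigma=1$ and $b_2(x)=-x$. Thus $\ha\circ\Phi=(\Phi')^2$ and
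$\hb\circ\Phi=\lambda u-x\Phi'$. Equation \eqref{e:u} and the chain rule give
\begin{equation}\label{e:1d}
u''=2\lambda u-2b_1\Phi',\qquad \ha'\circ\Phi=2u'',\qquad
\hb'\circ\Phi=\frac{\lambda u'-\Phi'-xu''}{\Phi'} .
\end{equation}
The density of $\hmu$ is explicit:
\begin{equation}\label{e:rho0}
\rho_0(y)=\frac{\rm const}{\ha(y)}\exp\Big(\int_0^y\frac{2\hb}{\ha}\Big),
\qquad(\rho_0\ha)'=2\rho_0\hb .
\end{equation}
By \eqref{e:H}, $\rho_0(y)\le Ce^{-cy^2}$.

\subsection{Proof of Theorem \ref{thm:sharp} (i)}
The constants in Section \ref{sec:zv} and in Proposition \ref{pro:poisson},
including $\eta_0$, are uniform over $\mathbb B$. For $M\in\mathbb N$, let
\[
E_M=\{b_1\in\mathbb B:\ d_W(\hmu,\hmu_\eta)\le M\eta\text{ for all }0<\eta\le\eta_0\}.
\]
By \eqref{e:mom} and \eqref{e:equiv}, the upper limit in the theorem is finite
exactly when $b_1\in\bigcup_ME_M$. By Baire's theorem, it suffices to show that
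each $E_M$ is closed and has empty interior.

\emph{Step 1: $E_M$ is closed.} Let $b_1^n\to b_1$ in $\mathbb B$, and mark the
objects attached to $b_1^n$ with the index $n$. The difference $u_n-u$ solves the
equation of Lemma \ref{lem:u} with drift $b_1^n$ and right side
$(b_1^n-b_1)\Phi'$. So $u_n\to u$ and $u_n'\to u'$ uniformly. It follows that
$\ha_n$, $\hb_n$ and $\rho_{0,n}$ converge locally uniformly to $\ha$, $\hb$ and
$\rho_0$. For fixed $\eta$, every weak limit point of the tight sequence
$\hmu_{\eta,n}$ is invariant for the limiting chain, and hence equals $\hmu_\eta$.
In view of \eqref{e:mom}, $d_W(\hmu_n,\hmu_{\eta,n})\to d_W(\hmu,\hmu_\eta)$.

\emph{Step 2: $E_M$ has empty interior.} Bounded functions of norm less than one
are dense in $\mathbb B$. Fix such a function $b_1$, take $\kappa\in(1/2,1/p)$, and
set
\[
b_1^n=b_1+n^\kappa1_{[0,1/n]}.
\]
Then $b_1^n\in\mathbb B$ for large $n$, and $b_1^n\to b_1$. We show that
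$b_1^n\notin E_M$ for large $n$.

The intervals $J_n=\Phi_n([0,1/n])$ have length of order $1/n$ and converge to the
point $y_0=\Phi(0)$. By \eqref{e:1d}, for large $n$ and with constants that depend
on $b_1$ but not on $n$,
\begin{equation}\label{e:bump}
cn^\kappa\le|\ha_n'|\le Cn^\kappa\text{ on }J_n,\qquad
|\ha_n'|\le C\text{ off }J_n,\qquad|\hb_n'(y)|\le C\jb{y}.
\end{equation}
In particular, for each fixed $n$, \eqref{e:H} also holds with exponent $2$ in
place of $p$. So \eqref{e:limit} is available for the $n$-th equation.

Choose $f\in\mathcal C_c^\infty$ with $f''(y_0)=1$, and put $h=\hA f$. As $b_1$ is
bounded, $h$ is Lipschitz with compact support. Let $f_n$ be the solution of
$\hA_nf_n=h-\hmu_n(h)$ from Proposition \ref{pro:poisson}. That proposition, with
exponent $p$, bounds $f_n'$ and $f_n''$ by a polynomial independent of $n$. From
\eqref{e:rho0},
\[
(\rho_{0,n}\ha_nf_n')(y)=2\int_{-\infty}^y(h-\hmu_n(h))\rho_{0,n},
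\]
and the same identity holds for $f$ and the limiting coefficients. Thus
$f_n'\to f'$ locally uniformly, and the equation then gives $f_n''\to f''$ locally
uniformly. Hence $\rho_{0,n}f_n''\ge c>0$ on $J_n$ for large $n$.

By \eqref{e:rho0}, formula \eqref{e:K} reads
\[
\mathcal K_n(f_n)=\int\rho_{0,n}\Big[\tfrac18(\ha_n'-2\hb_n)\,\ha_nf_n'''
-\tfrac12\hb_n^2f_n''\Big]\dif y,
\]
and differentiating the Poisson equation gives
\[
\ha_nf_n'''=2h'-2\hb_n'f_n'-2\hb_nf_n''-\ha_n'f_n''.
\]
Substitute the second identity into the first. By \eqref{e:bump}, the Gaussian
bound on $\rho_{0,n}$ and $\kappa<1$, all terms that are at most linear in $\ha_n'$
stay bounded, as does the integral outside $J_n$. Therefore
\[
\mathcal K_n(f_n)=-\frac18\int_{J_n}\rho_{0,n}f_n''\,(\ha_n')^2\,\dif y+O(1)
\le C-cn^{2\kappa-1}\longrightarrow-\infty .
\]
If $b_1^n\in E_M$, then \eqref{e:limit} forces
$|\mathcal K_n(f_n)|\le M\,{\rm Lip}(h)$. This is impossible for large $n$. \qed

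\subsection{Proof of Theorem \ref{thm:sharp} (ii)}
Suppose that $\|\rho_\eta-\rho_0\|_{L^1}=O(\eta^\beta)$ for some $\beta>1/2$. Fix
$r$ with $1<r<\min\{2,2\beta\}$. Since $\rho_\eta$ is a mixture of Gaussian
densities with variances at least $\eta/\Lambda$, we have
$\|\rho_\eta\|_{W^{j,1}}=O(\eta^{-j/2})$ for every integer $j\ge2$. Interpolation
between $L^1$ and $W^{j,1}$ gives
\[
\|\rho_\eta-\rho_{\eta/2}\|_{W^{r,1}}=O\big(\eta^{\beta(1-r/j)-r/2}\big).
\]
The exponent is positive for large $j$. Summing over dyadic $\eta$, we get
$\rho_0\in W^{r,1}(\R)$, so $\rho_0'\in W^{r-1,1}(\R)$. On the other hand,
\eqref{e:1d} and \eqref{e:rho0} give
\[
4b_1=\Phi'\cdot\frac{\rho_0'}{\rho_0}\circ\Phi+2x+\frac{2\lambda u}{\Phi'} .
\]
As $b_1$ is bounded, the functions $\Phi'$, $1/\Phi'$ and $1/\rho_0$ are locally
Lipschitz. The space $W^{r-1,1}_{\rm loc}$ is stable under multiplication by such
functions and under bi-Lipschitz changes of variable. So $b_1\in W^{r-1,1}(-1,1)$,
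contrary to the hypothesis. \qed

\appendix
\section{Ergodicity}\label{app}

We use the following form of Harris' theorem \cite{HM,Ha}. Let $P$ be a Markov
kernel, and let $U\ge1$ satisfy $PU\le\vartheta U+K$ with $\vartheta<1$. Suppose
that for every $R$ there is $\alpha_R>0$ such that
\[
\|P(x,\cdot)-P(y,\cdot)\|_{\TV}\le2(1-\alpha_R)\quad\text{whenever }U(x)+U(y)\le R.
\]
Then $P$ has a unique invariant probability measure $\pi$, and
$|P^jg-\pi(g)|\le CUe^{-cj}$ for $|g|\le U$. Here $c$ and $C$ depend only on
$\vartheta$, $K$ and $(\alpha_R)$, and $\pi(U)\le K/(1-\vartheta)$.

\subsection{Proof of Lemma \ref{lem:erg} for the chain $(Z_k)$}
Let $\bar x=x+\eta\hb(x)$. By \eqref{e:H}, we can choose $\eta_0\le1$ so that
$V(\bar x)\le(1-c\eta)V(x)+C\eta$ and $c\eta<1$ for $\eta\le\eta_0$. By convexity,
$V^m(\bar x)\le(1-c\eta)V^m(x)+C\eta$. The noise is centred, so Taylor's formula
gives $\widehat QV^m(x)\le V^m(\bar x)+C\eta V^{m-1}(\bar x)$. With Young's
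inequality we arrive at
\begin{equation}\label{e:lyap}
\widehat QV^m\le(1-c\eta/2)V^m+C\eta .
\end{equation}
For $n=\lceil1/\eta\rceil$, this yields $\widehat Q^nV^m\le e^{-c/2}V^m+C$.

We next use a result of Lemaire and Menozzi \cite[Theorem 2.1]{LM}. Consider an EM
scheme on $[0,1]$ with step $1/n$, bounded drift, and a bounded, uniformly
elliptic, uniformly H\"older diffusion matrix. Its transition density at time $1$
is at least $C^{-1}e^{-C|x-y|^2}$, where $C$ depends only on $d$ and on the bounds
and the H\"older exponent of the coefficients.

Let $(\widetilde Z_k)$ be the chain \eqref{e:EM} with $\hb$ replaced by zero. Its
first $n$ steps form such a scheme, with diffusion matrix $n\eta\,\ha$, and
$1\le n\eta\le2$. Let $\nu$ be the uniform law on $B_1(0)$. For $|x|\le R$ and
every Borel set $A$, it follows that
\[
\PP_x(\widetilde Z_n\in A)\ge c_R\,\nu(A).
\]
The relative entropy of the law of $(\widetilde Z_k)_{k\le n}$ with respect to that
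of $(Z_k)_{k\le n}$ is
\[
\frac\eta2\sum_{k<n}\E_x\big|(\hs^{-1}\hb)(\widetilde Z_k)\big|^2\le C_R .
\]
Relative entropy decreases under measurable maps, so
\[
\PP_x(\widetilde Z_n\in A)\,\log\frac1{\widehat Q^n(x,A)}\le C_R+\log2 .
\]
Hence there is $\alpha_R>0$, independent of $\eta$, such that
$\widehat Q^n(x,A)\ge\alpha_R$ whenever $|x|\le R$ and $\nu(A)\ge1/2$. For any $A$,
this applies to $A$ or to its complement. Therefore
\begin{equation}\label{e:overlap}
\|\widehat Q^n(x,\cdot)-\widehat Q^n(y,\cdot)\|_{\TV}\le2(1-\alpha_R),
\qquad|x|,|y|\le R .
\end{equation}
Harris' theorem now applies to $\widehat Q^n$ and $U=V^m$, uniformly in $\eta$. By
uniqueness, the invariant measure of $\widehat Q^n$ is invariant for $\widehat Q$.
Inequality \eqref{e:lyap} extends the convergence bound from multiples of $n$ to
all $k$. \qed

\subsection{Proof of Lemma \ref{lem:erg} for the process $(Y_t)$}
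By \eqref{e:H}, $\hA V^m\le-cV^m+C$, and so $\widehat P_tV^m\le e^{-ct}V^m+C$. The
coefficients are continuous and \eqref{e:Y} is weakly well posed. Thus
$\widehat Q^n(x,\cdot)$ converges weakly to $\widehat P_1(x,\cdot)$ as
$\eta=1/n\to0$ \cite[Section 11.2]{SV}. Total variation is lower semicontinuous
under weak convergence, so \eqref{e:overlap} holds for $\widehat P_1$. Apply
Harris' theorem to $\widehat P_1$, and pass to all $t\ge0$ as above. \qed

\end{document}
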